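\documentclass[11pt]{article}

\usepackage[square,numbers,sort&compress]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Optimal Approximations for $k$-Submodular Maximization via Greedy with Prices}
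\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Huang, Wang and Zhou proved that monotone $k$-submodular maximization admits a $(1/2-\varepsilon)$-approximation under one matroid or $O(1)$ knapsacks, and a $(0.3/b-\varepsilon)$-approximation under $b$ matroids together with $O(1)$ knapsacks. Their proof optimizes a multilinear extension and then invokes rounding theorems for submodular functions. We give a short, self-contained proof of this theorem and of its non-monotone companion. We run the ordinary greedy algorithm and reject an element when its gain is below its price. One telescoping sum of squares shows both that the budgets hold and that the rejections are affordable. The algorithm is deterministic, and it improves the ratio $0.3/b$ to $1/(b+2)$.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}
\label{sec:intro}

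An advertiser chooses users of a social network and gives each of them one of $k$ topics to spread. An engineer chooses sites and installs one of $k$ kinds of sensor at each~\citep{OY15}. In both tasks the chosen elements receive labels, returns diminish as more elements are chosen, and the choice may have to respect several budgets.

Such objectives are modeled by \emph{$k$-submodular} functions. These are the functions $f\colon\{0,\ldots,k\}^n\to\R_{\geq0}$ that satisfy
\begin{equation}
\label{eq:ksub}
f(\bs)+f(\bt)\geq f(\bs\sqcap\bt)+f(\bs\sqcup\bt)\qquad\text{for all }\bs,\bt.
\end{equation}
Here $\sqcap$ and $\sqcup$ are the coordinatewise minimum and maximum, except that both return $0$ in a coordinate where $\bs$ and $\bt$ carry different nonzero labels.

Two kinds of technique are used to maximize them under constraints. The continuous one is due to Huang, Wang and Zhou~\citep{HWZ}, whose theorems cover matroids, knapsacks and their intersections (Table~\ref{table:results}). It needs a multilinear extension, sampled gradients and a Frank--Wolfe analysis, followed by matroid rounding and contention resolution~\citep{CCPV11,CVZ14}.

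The combinatorial one is based on the greedy algorithm. It gives the monotone ratio $1/2$ for one matroid~\citep{Sakaue17} and for one knapsack~\citep{Wang25}. Chen, Gao, Jiang and Yang~\citep{CGJY26} recently reached $1/2-\varepsilon$ for $O(1)$ knapsacks by means of a Bellman potential. The ratio $1/2$ is asymptotically optimal as $k$ grows~\citep{ITY16}. When matroids and several knapsacks occur together, the combinatorial guarantees that we know of deteriorate with the number of knapsacks, so they do not imply the theorems of~\citep{HWZ}.

\begin{table}[ht]
\renewcommand\arraystretch{1.35}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Constraint & Objective & \citep{HWZ} (randomized) & Here (deterministic)\\
\hline
single matroid & monotone & $1/2-\varepsilon$ & $1/2$\\
 & non-monotone & $1/3-\varepsilon$ & $1/3$\\
\hline
$O(1)$ knapsacks & monotone & $1/2-\varepsilon$ & $(1-\varepsilon)/2$\\
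 & non-monotone & $1/3-\varepsilon$ & $(1-\varepsilon)/3$\\
\hline
$b$ matroids and & monotone & $0.3/b-\varepsilon$ & $(1-\varepsilon)/(b+2)$\\
$O(1)$ knapsacks & non-monotone & $0.2/b-\varepsilon$ & $(1-\varepsilon)/(b+3)$\\
\hline
\end{tabular}
\caption{The guarantees of~\citep{HWZ} and those proved here. Non-monotone rows assume $k\geq2$. The single-matroid ratios in the last column are due to~\citep{Sakaue17,SLL22}. Better randomized ratios are known in the first two non-monotone rows (Section~\ref{sec:related}).}
\label{table:results}
\end{table}

\subsection{Our contributions}

We prove both main theorems of~\citep{HWZ}, within their query bounds, by one elementary argument. It uses only inequality~\eqref{eq:ksub} and the basic properties of span in a matroid.

\begin{theorem}[\textbf{Informal, see Theorem~\ref{the:main}}]
For monotone $k$-submodular objectives, a deterministic polynomial-time algorithm achieves ratio $1/2$ under one matroid, and ratio $(1-\varepsilon)/(b+2)$ under $b\geq0$ matroids and $O(1)$ knapsacks.
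\end{theorem}

The case $b=0$ is the asymptotically optimal guarantee for knapsacks. Without monotonicity the algorithm stays the same and one estimate changes.

\begin{theorem}[\textbf{Informal, see Theorem~\ref{the:nonmonotone}}]
For non-monotone objectives with $k\geq2$, the corresponding ratios are $1/3$ and $(1-\varepsilon)/(b+3)$.
\end{theorem}

\subsection{Technical overview}
\label{sec:overview}

\paragraph{Greedy with rejections.}
Let the greedy algorithm respect the matroids and ignore the knapsacks, but allow it to reject any element that it examines. The usual analysis survives with one extra term: the total gain offered by the examined elements of the optimum (Lemma~\ref{lmm:greedy}). We therefore need an acceptance rule that stays within the budgets and collects almost as much gain as these elements offered.

\paragraph{Technical idea: the price is the overspending.}
After a standard preprocessing step, all costs are small. Imagine a rival who buys a fraction $\theta$, slightly below $1$, of each optimal element that we examine. Let the vector $\bu$ be our spending minus the rival's. We use a large multiple of $\bu$ as the vector of resource prices, and accept an element if its gain covers its price. Up to a small error, $\|\bu\|_2^2$ is then at most a small multiple of our gain minus the rival's gain. Our gain is at most the optimal value, so $\bu$ is short and the budgets hold. A square is nonnegative, so our gain is almost as large as the rival's.

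The rival's spending is unknown, but a coarse rounding of it suffices. The rounded value changes at only a constant number of elements, and the algorithm enumerates these.

\paragraph{Comparison with existing approaches.}
The closest work is~\citep{CGJY26}, which also guides a greedy algorithm by resource weights that depend on the optimum, and enumerates approximations to them. Its weights come from a smoothed minimum of Bellman coefficients. The analysis differentiates these coefficients along each update, controls their distortion over phases, and pays for elements that become too large during the run. Our prices are linear in the spending, and their analysis is the expansion of a square. It does not depend on the order in which elements are examined, so the matroids need no further argument. Compared with~\citep{HWZ}, there is no extension to optimize, no sampling and no fractional solution to round.

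Several ingredients are borrowed. Lemma~\ref{lmm:greedy} combines the hybrid argument of~\citep{WZ16,ITY16,OY15,Sakaue17} with the counting argument of Fisher, Nemhauser and Wolsey~\citep{FNW78}. Lemma~\ref{lmm:small} is a form of the partial enumeration in~\citep{KST13,CVZ14}. Badanidiyuru and Vondr\'ak~\citep{BV14} filter a greedy algorithm by a fixed density threshold. The quadratic potential comes from Blackwell's approachability theorem~\citep{Blackwell56} and the drift-plus-penalty method~\citep{Neely10}; see~\citep{AD15} for adaptive prices in online packing. Our contribution is to let this potential track the optimum along the greedy order, and to observe that constantly many marked elements determine the whole run.

\subsection{Other related works}
\label{sec:related}

Under $b$ matroids and $d$ knapsacks, the monotone ratio $(1-\varepsilon)/(b+2+7d/4)$ is known; see~\citep[Section~1.2]{CCGJWY26}. For non-monotone objectives, randomized algorithms now exceed the ratio $1/3$ of~\citep{HWZ}. They achieve $\sqrt2-1$~\citep{CCGJWY26} and $0.48$~\citep{WWY26} for one matroid, $1/2$ for one knapsack~\citep{CCGJWY26}, and $1/2-\varepsilon$ for $O(1)$ knapsacks~\citep{CGJY26}. The last algorithm also has a smaller exponent of $n$ than ours. We do not recover these improvements.

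\paragraph{Concurrent work.}
Gupta, Nagarajan and Ravi~\citep{GNR} approximate one knapsack by a family of partition matroids. For submodular set functions, a recent preprint~\citep[Lemma~36]{Threshold} reduces any fixed number of knapsacks to polynomially many partition matroid instances. Adapting that reduction to labels offers another route to the present theorems. It requires grouping the costs into classes, counting capacity vectors and making room for the rounding error. The price argument needs none of these steps.

\section{Preliminaries}
\label{sec:pre}

The ground set is $[n]$, with $n\geq2$. A \emph{solution} is a vector $\bs\in\{0,\ldots,k\}^n$, and its support is $\supp(\bs)=\{e:\bs_e\neq0\}$. The restriction $\bs|_Y$ is obtained by setting the coordinates outside $Y$ to $0$. We write $\bs\preceq\bt$ if $\bs$ is a restriction of $\bt$, and call $f$ \emph{monotone} if $\bs\preceq\bt$ implies $f(\bs)\leq f(\bt)$. If $w$ assigns numbers or vectors to elements, then $w(Y)=\sum_{e\in Y}w(e)$. Inequalities and floors of vectors are coordinatewise.

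\begin{problem}[\textbf{Maximization under matroids and knapsacks}]
\label{prob}
The input consists of a value oracle for a $k$-submodular function $f\geq0$, independence oracles for $b\geq0$ matroids on $[n]$, and $d\geq0$ knapsacks with costs $a_r\colon[n]\to\R_{\geq0}$ and budgets $B_r\geq0$. A solution is \emph{feasible} if its support $S$ is independent in every matroid and $a_r(S)\leq B_r$ for all $r\in[d]$. The task is to approximate $\OPT$, the largest value of a feasible solution.
\end{problem}

These are the support constraints of~\citep{HWZ}, written without polytopes. Every restriction of a feasible solution is feasible.

\paragraph{Marginal gains.}
For $\bs_e=0$ and $j\in[k]$, let $\bs+(e,j)$ be the result of giving $e$ the label $j$, and put $\Delta_{e,j}f(\bs)=f(\bs+(e,j))-f(\bs)$. We use two standard facts~\citep{WZ16}:
\begin{align}
\Delta_{e,j}f(\bs)&\geq\Delta_{e,j}f(\bt) &&\text{if }\bs\preceq\bt\text{ and }\bt_e=0,\label{eq:dr}\\
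\Delta_{e,j}f(\bs)+\Delta_{e,j'}f(\bs)&\geq0 &&\text{if }j\neq j'\text{ and }\bs_e=0.\label{eq:pair}
\end{align}
The first is~\eqref{eq:ksub} applied to $\bs+(e,j)$ and $\bt$. The second is~\eqref{eq:ksub} applied to $\bs+(e,j)$ and $\bs+(e,j')$.

Let $M$ be the largest value of a feasible solution with at most one nonzero coordinate. By~\eqref{eq:dr},
\begin{equation}
\label{eq:M}
M\leq\OPT\leq f(\zero)+n\bigl(M-f(\zero)\bigr)\leq nM.
\end{equation}

\section{Results for monotone $k$-submodular maximization}
\label{sec:monotone}

\begin{theorem}[\textbf{Main theorem I}]
\label{the:main}
Let $f$ be monotone and $\varepsilon\in(0,1)$. A deterministic algorithm for Problem~\ref{prob} returns a feasible solution of value at least
\begin{itemize}
\item $\frac12\OPT$ with $O(kn^2)$ value queries, under a single matroid;
\item $\frac{1-\varepsilon}{2}\OPT$ with $k\,n^{O(d^2/\varepsilon^4)}$ value queries, under $d\geq1$ knapsacks;
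\item $\frac{1-\varepsilon}{b+2}\OPT$ with $k\,n^{O(d^2/\varepsilon^4)}$ value queries, under $b$ matroids and $d\geq1$ knapsacks.
\end{itemize}
It runs in polynomial time for fixed $d$ and $\varepsilon$.
\end{theorem}

This implies~\citep[Theorem~3.1]{HWZ} for every failure probability $\eta$. For the ratio, $1/(b+2)\geq1/(3b)>0.3/b$ when $b\geq1$. For the queries, that theorem allows $O(k^2n^6\varepsilon^{-3}\log\frac{n}{\varepsilon\eta})$, plus $O(n^{\mathrm{poly}(1/\varepsilon)})$ when there are $O(1)$ knapsacks. Our bounds fit because $kn^C\leq k^2+n^{2C}$.

Section~\ref{sec:greedy} describes the greedy procedure, Section~\ref{sec:alg} supplies its acceptance rule, and Section~\ref{sec:performance} proves the theorem. The lemmas cover both kinds of objective, with
\[
\gamma=1\ \text{ if $f$ is monotone},\qquad \gamma=2\ \text{ if $f$ is non-monotone and $k\geq2$}.
\]

\subsection{Greedy with rejections}
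\label{sec:greedy}

\begin{definition}[\textbf{Greedy run}]
\label{def:run}
A \emph{greedy run on $E\subseteq[n]$} maintains a solution $\bs$ with support $S$, and a set $X$ of examined elements. Initially $\bs=\zero$ and $X=\emptyset$. An element $e\in E\setminus X$ is \emph{available} if $S\cup\{e\}$ is independent in every matroid. While some element is available, the run takes the following step.
\begin{enumerate}
\item Choose an available $e$ and a label $j\in[k]$ that maximize $\Delta_{e,j}f(\bs)$, breaking ties by a fixed rule. Call the maximum the \emph{gain} $g(e)$.
\item Either \emph{accept} $e$ and set $\bs_e=j$, or \emph{reject} it. Then add $e$ to $X$.
\end{enumerate}
\end{definition}

A run makes $O(kn^2)$ value queries, and $g(S)=f(\bs)-f(\zero)\leq f(\bs)$ at all times. The next lemma is proved in Appendix~\ref{app:greedy}.

\begin{lemma}[\textbf{Value of a greedy run}]
\label{lmm:greedy}
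In every greedy run on $E$, all gains are nonnegative. At its end, every feasible $\bo$ with support $O\subseteq E$ satisfies
\[
f(\bo)\leq(b+\gamma)f(\bs)+g(O\cap X).
\]
If $b\geq1$ and nothing is rejected, the last term can be omitted.
\end{lemma}

\subsection{The algorithm}
\label{sec:alg}

Under a single matroid we perform the greedy run on $[n]$ that rejects nothing. For $d\geq1$ knapsacks, set
\[
m=\lceil3/\varepsilon\rceil,\qquad\theta=1-1/m,\qquad q=96dm^3.
\]
We first make all costs small by paying in advance for a few elements. For a set $H$ that satisfies the knapsacks, let $R_r=B_r-a_r(H)$ be the remaining budgets, and put
\[
E(H)=H\cup\{e:\ a_r(e)\leq R_r/q\text{ for all }r\in[d]\}.
\]
Define the \emph{scaled cost} $\bc(e)\in[0,1/q]^d$ of $e\in E(H)$ by $c_r(e)=0$ if $e\in H$ or $R_r=0$, and $c_r(e)=a_r(e)/R_r$ otherwise. For every $S\subseteq E(H)$,
\begin{equation}
\label{eq:scale}
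\bc(S)\leq\one\quad\Longleftrightarrow\quad S\cup H\text{ satisfies the knapsacks}.
\end{equation}
Some small $H$ preserves almost all of the optimal value, as Appendix~\ref{app:small} shows.

\begin{lemma}[\textbf{Small costs}]
\label{lmm:small}
There are a set $H$ with $|H|\leq mdq$ and a feasible solution $\bo$ such that $H\subseteq\supp(\bo)\subseteq E(H)$ and $f(\bo)\geq\theta\,\OPT$.
\end{lemma}

Algorithm~\ref{alg:main} enumerates $H$, a price scale $K$, and a set $T_r$ of marked elements for each knapsack. Examining an element of $T_r$ releases a $1/q$ share of budget $r$. The price of that resource is $K$ times the difference between the amount spent and the amount released. Prices may be negative.

\begin{algorithm}[ht]
\caption{Greedy with prices}
\label{alg:main}
\DontPrintSemicolon
\ForEach{$H\subseteq[n]$ of size at most $mdq$ that satisfies the knapsacks}{
\ForEach{$K\in\{16m^2iM:i\in[n]\}$ and $T_1,\ldots,T_d\subseteq[n]$, each of size at most $q$}{
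Perform the greedy run on $E(H)$ that accepts $e$ if and only if
$\displaystyle g(e)\geq K\sum_{r=1}^d\Bigl(c_r(S)-\frac{|T_r\cap X|}{q}\Bigr)c_r(e)$.\;
}
}
\Return the best feasible solution among $\zero$ and the outputs of these runs\;
\end{algorithm}

\subsection{Proof of Theorem~\ref{the:main}: Analysis of Algorithm~\ref{alg:main}}
\label{sec:performance}

We may assume $\OPT>0$. Fix $H$ and $\bo$ from Lemma~\ref{lmm:small}, and let $O=\supp(\bo)$. Then $\bc(O)\leq\one$ by~\eqref{eq:scale}. By~\eqref{eq:M}, the index $i=\lceil\OPT/M\rceil$ lies in $[n]$ and gives a scale $K$ with
\begin{equation}
\label{eq:K}
16m^2\,\OPT\leq K\leq32m^2\,\OPT.
\end{equation}

\begin{lemma}[\textbf{Analysis of the prices}]
\label{lmm:price}
For these $H$ and $K$ and some $T_1,\ldots,T_d$, the run in Algorithm~\ref{alg:main} ends with a feasible solution $\bs$ such that
\[
\theta\,g(O\cap X)\leq f(\bs)+\OPT/m.
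\]
\end{lemma}

\begin{proof}
We define a greedy run on $E(H)$ that knows $O$, and then show that the algorithm performs it. Let $e_t$ be the element examined in step $t$, and let $S_t$ and $X_t$ be the accepted and examined sets after $t$ steps. Put
\[
\bu_t=\bc(S_t)-\theta\,\bc(O\cap X_t),\qquad
\bz_t=\bc(S_t)-\tfrac1q\bigl\lfloor q\theta\,\bc(O\cap X_t)\bigr\rfloor.
\]
The run accepts $e_t$ if and only if $g(e_t)\geq K\langle\bz_{t-1},\bc(e_t)\rangle$.

\emph{The algorithm performs this run.}
The integer $\lfloor q\theta\,c_r(O\cap X_t)\rfloor$ starts at $0$ and never exceeds $q$. It grows by $0$ or $1$ in each step, because $c_r(e_t)\leq1/q$. Let $T_r$ consist of the elements $e_t$ at which it grows. Then $|T_r|\leq q$, and the integer equals $|T_r\cap X_t|$ for every $t$. By induction on $t$, the run of Algorithm~\ref{alg:main} with these sets makes the same choices.

\emph{The sum of squares.}
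Let $\xi_t=\one[e_t\text{ is accepted}]-\theta\,\one[e_t\in O]$, so that $\bv_t:=\bu_t-\bu_{t-1}=\xi_t\,\bc(e_t)$. We have $\xi_t\geq0$ if $e_t$ is accepted, and $\xi_t\leq0$ if it is rejected. In both cases the acceptance rule gives $K\langle\bz_{t-1},\bv_t\rangle\leq\xi_t\,g(e_t)$. All entries of $\bv_t$ and of $\bu_{t-1}-\bz_{t-1}$ are at most $1/q$ in absolute value, so
\begin{align*}
\|\bu_t\|_2^2-\|\bu_{t-1}\|_2^2
&=2\langle\bz_{t-1},\bv_t\rangle+\bigl\langle2(\bu_{t-1}-\bz_{t-1})+\bv_t,\ \bv_t\bigr\rangle\\
&\leq\frac2K\,\xi_t\,g(e_t)+\frac3q\,\|\bv_t\|_1.
\end{align*}
Suppose that $\bc(S_t)\leq\one$. Then $\sum_{\ell\leq t}\|\bv_\ell\|_1\leq\|\bc(S_t)\|_1+\|\bc(O)\|_1\leq2d$. Summing over the first $t$ steps, with $\bu_0=\zero$ and $6d/q=1/(16m^3)$, gives
\begin{equation}
\label{eq:key}
\|\bu_t\|_2^2\leq\frac2K\Bigl(g(S_t)-\theta\,g(O\cap X_t)\Bigr)+\frac1{16m^3}.
\end{equation}

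\emph{Feasibility.}
We show by induction that $\bc(S_t)\leq\one$ for all $t$. This is clear for $t=0$. If it holds for $t$, the current solution is feasible by~\eqref{eq:scale}, so $g(S_t)\leq\OPT$. Gains are nonnegative, so~\eqref{eq:K} and~\eqref{eq:key} give $\|\bu_t\|_2^2\leq\frac1{8m^2}+\frac1{16m^3}\leq\frac1{4m^2}$. Hence
\[
c_r(S_t)\leq\theta+\frac1{2m}=1-\frac1{2m}\leq1-\frac1q\qquad\text{for every }r,
\]
which leaves room for the next element.

\emph{Value.}
Thus~\eqref{eq:key} holds at the end of the run. Its left side is nonnegative, so by~\eqref{eq:K}
\[
\theta\,g(O\cap X)\leq g(S)+\frac{K}{32m^3}\leq f(\bs)+\frac{\OPT}{m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Under a single matroid, the last sentence of Lemma~\ref{lmm:greedy} gives
\begin{equation}
\label{eq:matroid}
\OPT\leq(1+\gamma)f(\bs).
\end{equation}
With knapsacks, take the run from Lemma~\ref{lmm:price}. Lemmas~\ref{lmm:small}, \ref{lmm:greedy} and~\ref{lmm:price}, in this order, give
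\[
\theta^2\,\OPT\leq\theta f(\bo)\leq(b+\gamma)f(\bs)+\theta\,g(O\cap X)\leq(b+\gamma+1)f(\bs)+\OPT/m.
\]
Since $\theta^2-1/m\geq1-3/m\geq1-\varepsilon$, we obtain
\begin{equation}
\label{eq:final}
f(\bs)\geq\frac{1-\varepsilon}{b+\gamma+1}\,\OPT.
\end{equation}
Setting $\gamma=1$ gives the three ratios, the second being the case $b=0$.

It remains to count queries. Computing $M$ takes $O(kn)$ of them. Algorithm~\ref{alg:main} performs at most $n(n+1)^{mdq+dq}=n^{O(d^2/\varepsilon^4)}$ runs. Each run takes polynomial time and $O(kn^2)$ value queries.
\end{proof}

\section{Results for non-monotone $k$-submodular maximization}
\label{sec:nonmonotone}

As in~\citep[Theorem~1.2]{HWZ}, the non-monotone results concern $k\geq2$.

\begin{theorem}[\textbf{Main theorem II}]
\label{the:nonmonotone}
Let $k\geq2$, let $f$ be non-monotone, and let $\varepsilon\in(0,1)$. The algorithm of Theorem~\ref{the:main}, with the same time and query bounds, returns a feasible solution of value at least
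\begin{itemize}
\item $\frac13\OPT$ under a single matroid;
\item $\frac{1-\varepsilon}{3}\OPT$ under $d\geq1$ knapsacks;
\item $\frac{1-\varepsilon}{b+3}\OPT$ under $b$ matroids and $d\geq1$ knapsacks.
\end{itemize}
\end{theorem}

\begin{proof}
Set $\gamma=2$ in~\eqref{eq:matroid} and~\eqref{eq:final}.
\end{proof}

Since $1/(b+3)\geq1/(4b)>0.2/b$ for $b\geq1$, this implies~\citep[Theorem~4.1]{HWZ}.

\section{Conclusions and future works}

Both main theorems of~\citep{HWZ} follow from the greedy algorithm with a linear acceptance rule. In the resulting ratio, any fixed number of knapsacks costs as much as one further matroid, up to a factor $1-\varepsilon$. For these guarantees, the proof also answers the derandomization question raised in~\citep{HWZ}.

We leave two questions. Can the prices also steer the order of the greedy run, so that $b+2$ becomes $b+1$ for $b\geq1$? Can they be combined with random labels to give an equally short proof of the non-monotone ratio $1/2-\varepsilon$ of~\citep{CGJY26}?

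\begin{thebibliography}{99}

\bibitem{AD15}
S.~Agrawal and N.~R. Devanur.
Fast algorithms for online stochastic convex programming.
In \emph{SODA}, 2015.

\bibitem{BV14}
A.~Badanidiyuru and J.~Vondr\'ak.
Fast algorithms for maximizing submodular functions.
In \emph{SODA}, 2014.

\bibitem{Blackwell56}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\emph{Pacific Journal of Mathematics}, 6(1), 1956.

\bibitem{CCPV11}
G.~C\u{a}linescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak.
Maximizing a monotone submodular function subject to a matroid constraint.
\emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem{CVZ14}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen.
Submodular function maximization via the multilinear relaxation and contention resolution schemes.
\emph{SIAM Journal on Computing}, 43(6), 2014.

\bibitem{CCGJWY26}
S.~Chen, S.~Chen, S.~Gao, Z.~Jiang, C.~Wang, and W.~Yang.
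Beyond $1/3$-approximation: Random greedy for constrained $k$-submodular maximization.
arXiv:2609.15677, 2026.

\bibitem{CGJY26}
S.~Chen, S.~Gao, Z.~Jiang, and W.~Yang.
A combinatorial $(1/2-\varepsilon)$-approximation for $k$-submodular maximization under multiple knapsacks.
arXiv:2610.24505, 2026.

\bibitem{FNW78}
M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey.
An analysis of approximations for maximizing submodular set functions---II.
\emph{Mathematical Programming Study}, 8, 1978.

\bibitem{GNR}
A.~Gupta, V.~Nagarajan, and R.~Ravi.
Robust and MaxMin optimization under matroid and knapsack uncertainty sets.
arXiv:1012.4962.

\bibitem{HWZ}
L.~Huang, B.~Wang, and H.~Zhou.
On optimal approximations for $k$-submodular maximization via multilinear extension.
arXiv:2107.07103. Theorem numbers refer to the version with this title. See also H.~Zhou, L.~Huang, and B.~Wang, Improved approximation algorithms for $k$-submodular maximization via multilinear extension, \emph{ICLR}, 2025.

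\bibitem{ITY16}
S.~Iwata, S.~Tanigawa, and Y.~Yoshida.
Improved approximation algorithms for $k$-submodular function maximization.
In \emph{SODA}, 2016.

\bibitem{KST13}
A.~Kulik, H.~Shachnai, and T.~Tamir.
Approximations for monotone and nonmonotone submodular maximization with knapsack constraints.
\emph{Mathematics of Operations Research}, 38(4), 2013.

\bibitem{Neely10}
M.~J. Neely.
\emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}.
Morgan \& Claypool, 2010.

\bibitem{OY15}
N.~Ohsaka and Y.~Yoshida.
Monotone $k$-submodular function maximization with size constraints.
In \emph{NIPS}, 2015.

\bibitem{Sakaue17}
S.~Sakaue.
On maximizing a monotone $k$-submodular function subject to a matroid constraint.
\emph{Discrete Optimization}, 23, 2017.

\bibitem{SLL22}
Y.~Sun, Y.~Liu, and M.~Li.
Maximization of $k$-submodular function with a matroid constraint.
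In \emph{TAMC}, 2022.

\bibitem{Threshold}
\emph{The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints}.
Preprint, arXiv:2612.50790.

\bibitem{Wang25}
C.~Wang.
A $1/2$-approximation for budgeted $k$-submodular maximization.
arXiv:2507.12875, 2025.

\bibitem{WWY26}
Z.~Wang, Y.~Wang, and W.~Yang.
An analytic $0.48$-approximation for non-monotone $k$-submodular maximization under a matroid constraint.
arXiv:2610.20140, 2026.

\bibitem{WZ16}
J.~Ward and S.~\v{Z}ivn\'y.
Maximizing $k$-submodular functions and beyond.
\emph{ACM Transactions on Algorithms}, 12(4), 2016.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lmm:greedy}: Value of a greedy run}
\label{app:greedy}

Let $(e_t,j_t)$ be the pair chosen in step $t$, let $g_t=g(e_t)$, and let $\bs^t$ be the solution after $t$ steps. The gains are nonnegative, by monotonicity or by~\eqref{eq:pair}. They are nonincreasing by~\eqref{eq:dr}, because the set of available elements only shrinks. Every $e\in O$ is available at the start. Let $\tau(e)$ be the step in which it becomes unavailable.

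\paragraph{From $\bo$ to $\bs$.}
Let $\bh^t$ be $\bs^t$ together with the elements of $O$ that are still available after step $t$, labeled as in $\bo$. This sequence starts at $\bo$ and ends at $\bs$. To pass from $\bh^{t-1}$ to $\bh^t$, first delete the elements $e\in O$ with $\tau(e)=t$, one at a time. By~\eqref{eq:dr} and the greedy choice, each deletion loses at most $\Delta_{e,\bo_e}f(\bs^{t-1})\leq g_t$.

The resulting solution $\bh$ satisfies $\bh\succeq\bs^{t-1}$ and $\bh_{e_t}=0$. If $e_t$ is accepted, now add $(e_t,j_t)$. This loses nothing when $f$ is monotone. Otherwise take any label $j\neq j_t$. By~\eqref{eq:pair} and~\eqref{eq:dr}, the loss is
\[
-\Delta_{e_t,j_t}f(\bh)\leq\Delta_{e_t,j}f(\bh)\leq\Delta_{e_t,j}f(\bs^{t-1})\leq g_t.
\]
The additions therefore lose at most $(\gamma-1)g(S)\leq(\gamma-1)f(\bs)$ in total, and
\begin{equation}
\label{eq:hybrid}
f(\bo)\leq\gamma f(\bs)+\sum_{e\in O}g_{\tau(e)}.
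\end{equation}

\paragraph{Charging to the matroids.}
The elements of $O\cap X$ contribute exactly $g(O\cap X)$ to this sum. Let $Y=O\setminus X$, which is empty if $b=0$. An element of $Y$ becomes unavailable in an accepting step, and it then lies in the span of the accepted set in one of the matroids. In each matroid, the span of $i$ elements contains at most $i$ elements of the independent set $O$. So at most $bi$ elements of $Y$ become unavailable during the first $i$ acceptances.

List $Y$ in order of $\tau$. Its $\ell$-th element becomes unavailable no earlier than acceptance number $\lceil\ell/b\rceil$, and so contributes at most the gain of that acceptance. Each acceptance is charged at most $b$ times. Hence $Y$ contributes at most $b\,g(S)\leq b\,f(\bs)$ to~\eqref{eq:hybrid}, which proves the inequality.

If $b\geq1$ and nothing is rejected, every examined element is accepted and so also lies in the span of the accepted set. The same count then applies to $Y=O$, and the term $g(O\cap X)$ is not needed.\qed

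\section{Proof of Lemma~\ref{lmm:small}: Small costs}
\label{app:small}

Let $\bo^\star$ be an optimal solution, with support $O^\star$. Put $H_0=\emptyset$, and for $i=1,\ldots,m$ put
\[
L_i=O^\star\setminus E(H_{i-1}),\qquad H_i=H_{i-1}\cup L_i.
\]
The set $L_i\subseteq O^\star\setminus H_{i-1}$ fits within the budgets left by $H_{i-1}$, and each of its elements uses more than a $1/q$ share of one of them. Hence $|L_i|\leq dq$. Applying~\eqref{eq:ksub} to the restrictions of $\bo^\star$ to $H_i$ and to $O^\star\setminus L_i$ gives
\[
\OPT-f(\bo^\star|_{O^\star\setminus L_i})\leq f(\bo^\star|_{H_i})-f(\bo^\star|_{H_{i-1}}).
\]
The right sides sum to $f(\bo^\star|_{H_m})-f(\zero)\leq\OPT$, so one of them is at most $\OPT/m$. For that $i$, take $H=H_{i-1}$ and $\bo=\bo^\star|_{O^\star\setminus L_i}$.\qed

\end{document}
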